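# Weighting Harm in Large Societies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beckers, Chockler, and Halpern quantify harm under uncertainty by applying a weighting function to the probability of each context, and obtain societal harm by summing over individuals. A context then records the fortunes of everybody. We ask which attitudes to individual risk such a definition can express.

Suppose that the $n$ exogenous variables are independent, that each has at most $k$ values and affects at most $\Delta$ agents, and that individual harms lie in $[0,1]$. We show that every nondecreasing weighting function, even one tailored to the society, acts like a mixture of power functions. For all policies at once, the square roots of the two normalized societal harms differ by at most $\sqrt{\Delta\log(4n(k-1))}$. For fixed $k$, this is asymptotically sharp, including the constant.

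It follows that a weighting of independent binary risks can be expressed in societies of every size exactly when it is a mixture of the functions $p^\gamma/(p^\gamma+(1-p)^\gamma)$. Finally, we fix a positive nondecreasing weighting function $w$ and let the number of independent copies of a risk of probability below $1/2$ grow. The weight of that risk tends to a positive limit exactly when $\log w(p)/\log p$ has a finite limit as $p\to0$.

## 1 Introduction

Public policies and automated systems often expose very many people to a small chance of harm. To compare them, we need a measure of harm that handles both uncertainty and aggregation. Beckers, Chockler, and Halpern [2] (BCH from now on) provide one, building on their qualitative account [1]. They first define the harm to one agent in one *context*, that is, one setting of the exogenous variables of a causal model. They then sum over contexts, with a weighting function $w$ applied to the probability of each, and finally sum over agents.

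The weighting function is meant to capture how people treat small risks, which are sometimes exaggerated and sometimes ignored [13]. Here BCH draw on Heidari, Barocas, Kleinberg, and Levy [11] (HBKL from now on). But the two proposals weight different things. HBKL weight the probability that a given person is harmed. BCH weight the probability of a context, and in a model of a society, a context specifies what happens to everyone.

**Example 1.** BCH discuss a case due to Norcross [17] in which 5,000,000 people each run a one in a million risk of death. Suppose that the risks are independent, and measure weighted harm in units of one certain death. The expected number of deaths is 5. With the weighting function of Tversky and Kahneman [22],
$$w(p)=\frac{p^{0.69}}{(p^{0.69}+(1-p)^{0.69})^{1/0.69}},$$
the weighted harm is between 350 and 375. With Prelec's function [18], $w(p)=\exp(-(\log(1/p))^{0.65})$, it exceeds 1,500,000. (The calculations are in the appendix.)

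The natural reply is that these functions were never meant for probabilities as small as those of whole contexts, and that a modeler should pick $w$ to suit the society. This leads to our question: *if the weighting function can be chosen freely, which attitudes to individual risk can it express?*

We answer it for nondecreasing weighting functions and independent risks. Although a society has exponentially many contexts whose weights can be adjusted, almost none of this freedom affects its harm. Up to an explicit error, every weighting function acts like a mixture of the powers $p^\gamma$. The error bound does not depend on the weighting function or on the probabilities, which may be arbitrarily small and may differ from person to person.

This determines exactly which weightings in the sense of HBKL can be recovered in the framework of BCH in societies of every size. It excludes a familiar attitude: neglecting a very rare risk while overweighting a small risk that is less rare.

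That power weights can emerge in a limit was shown by Rieger and Wang [21], for weighting functions that already behave like a power near 0. Our main theorem is also a relative of the conditional limit theorems of probability and statistical mechanics [4, 5]. What is new is a bound that needs none of their regularity conditions and has the best possible constant, together with the characterizations that we derive.

Section 2 reviews the definitions. Section 3 gives the main theorem, and Section 4 applies it to attitudes toward risk. Section 5 treats a fixed weighting function in a growing society. We compare our results to earlier work in Section 6 and conclude in Section 7. The longer proofs are in the appendix.

## 2 Causal Models and Weighted Harm

We recall what we need from [2, 10]. A *causal model* has exogenous variables $U_1,\dots,U_n$ and endogenous variables. Acyclic structural equations determine the endogenous variables from the context $\vec u=(u_1,\dots,u_n)$. There is a probability $\Pr$ on contexts and a finite set $A$ of agents. Agent $a$ has an outcome variable $O_a$, a utility function $\mathbf u_a$, and a default utility $d_a$. A *policy* $\pi$ is an equation for a decision variable $X$.

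Suppose that $X=x$ and $O_a=o$ in context $\vec u$. Then $X=x$ rather than $x'$ *causes* $O_a=o$ rather than $o'\ne o$ if setting $X$ to $x'$, while holding some set of endogenous variables at their actual values, results in $O_a=o'$. The *harm* $h^\pi_a(\vec u)$ is the maximum of
$$\max\bigl(0,\ \min(d_a,\mathbf u_a(o'))-\mathbf u_a(o)\bigr)$$
over all such pairs $(x',o')$, and is 0 if there are none.

Any nonnegative functions $h_a$ of the context arise in this way. To see this, take $X$ binary and $O_a=-X\,h_a(\vec u)$, with the identity utility, default 0, and the policy $X=1$.

The *weighted expected harm* to $a$ is $\sum_{\vec u}w(\Pr(\vec u))\,h_a^\pi(\vec u)$. BCH sum this over agents, and add a penalty if the average in some group is disproportionately high. We study the sum over an arbitrary group, which covers both the total and the quantities that trigger the penalty.

We make three assumptions throughout.

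- **A1.** The exogenous variables are independent, and each has at most $k$ values, where $k\ge2$. Values of probability 0 are discarded.
- **A2.** The weighting function $w:[0,1]\to[0,1]$ is nondecreasing, $w(0)=0$, and $Z_w=\sum_{\vec u}w(\Pr(\vec u))$ is positive.
- **A3.** Harms lie in $[0,1]$, and policies are *$\Delta$-local*: each $h_a^\pi$ depends only on a set $S_a$ of exogenous variables, and no variable belongs to more than $\Delta$ of these sets.

Locality holds if each exogenous variable is an ancestor of at most $\Delta$ outcome variables. The sets $S_a$ may be of any size.

The number $Z_w$ is the weighted value of one certain unit of harm, and does not depend on the policy. Dividing by it gives the *weighted distribution*
$$Q_w(\vec u)=w(\Pr(\vec u))/Z_w .$$
For a distribution $Q$ on contexts and a group $G\subseteq A$, write
$$H_Q(\pi,G)=\sum_{a\in G}\mathbb E_Q[h_a^\pi].$$
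Thus $H_{Q_w}(\pi,A)$ is the *normalized societal harm*.

For $\gamma\in[0,\infty)$, let $P_\gamma(\vec u)$ be proportional to $\Pr(\vec u)^\gamma$. Under $P_\gamma$ the variables remain independent, and the distribution $q$ of each is replaced by $q^{(\gamma)}\propto q^\gamma$. In particular, $P_0$ is uniform and $P_1=\Pr$. The limit $P_\infty$ is uniform on the most probable contexts. For a probability measure $\lambda$ on $[0,\infty]$, let $P_\lambda=\int P_\gamma\,d\lambda(\gamma)$. Logarithms are natural unless a base is shown.

## 3 Weighted Harm in a Fixed Society

Let $K=4n(k-1)$.

**Theorem 1.** *Assume A1–A3. For every weighting function $w$, there is a finitely supported probability measure $\lambda$ on $[0,\infty)$, depending only on $w$ and $\Pr$, such that for every policy $\pi$ and group $G$,*
$$\left|\sqrt{H_{Q_w}(\pi,G)}-\sqrt{H_{P_\lambda}(\pi,G)}\right|\le\sqrt{\Delta\log K}.$$
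*Conversely, for every probability measure $\lambda$ on $[0,\infty]$, there is a weighting function with $Q_w=P_\lambda$.*

The two harms thus agree up to a small relative error whenever either is much larger than $\Delta\log K$. In Example 1, $\Delta\log K<17$. The bound cannot be improved by any constant factor.

**Theorem 2.** *Let $0<\varepsilon<1$ and let $\Delta$ be a positive integer. For all sufficiently large $n$, there are a model with $n$ binary exogenous variables, a policy $\pi$, and a weighting function $w$, satisfying A1–A3, with the following property. For every probability measure $\lambda$ on $[0,\infty]$, some group $G$ has*
$$\left|\sqrt{H_{Q_w}(\pi,G)}-\sqrt{H_{P_\lambda}(\pi,G)}\right|\ge(1-\varepsilon)\sqrt{\Delta\log n}.$$

BCH leave the choice of weighting function to the policy maker. The proof of Theorem 1 gives a one-parameter test for showing that this choice does not matter.

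**Corollary 3.** *Assume A1–A3. If*
$$\sqrt{H_{P_\gamma}(\pi',A)}>\sqrt{H_{P_\gamma}(\pi,A)}+2\sqrt{\Delta\log K}$$
*for every $\gamma\in[0,\infty)$, then $H_{Q_w}(\pi',A)>H_{Q_w}(\pi,A)$ for every weighting function $w$.*

Theorem 1 also constrains the weight of a single risk, provided that the society contains many risks like it.

**Corollary 4.** *Let $\lambda$ be as in Theorem 1. If $m$ of the exogenous variables have the same distribution $q$, then for each such $U_i$ and each set $E$ of values,*
$$\left|\sqrt{Q_w(U_i\in E)}-\sqrt{\textstyle\int q^{(\gamma)}(E)\,d\lambda(\gamma)}\right|\le\sqrt{(\log K)/m}.$$

*Proof.* Apply Theorem 1 to $m$ agents whose harms are the indicators of the events $U_i\in E$. These events have equal probability under $Q_w$, since permuting the $m$ variables preserves $\Pr$. Divide by $\sqrt m$. ∎

**Example 2.** None of monotonicity, independence, and locality can simply be dropped.

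Take binary variables with nearly equal risks, close to $1/3$, chosen so that all contexts have different probabilities. A nonmonotone $w$ can put all its weight on the context in which exactly the first half of the risks materialize. Every $P_\lambda$ treats the two halves almost identically.

Next take one variable with probabilities $(1/2,1/3,1/6)$, and let $w$ be the indicator of $[1/3,1]$. Then $Q_w=(1/2,1/2,0)$. This lies outside the compact set of mixtures, since the only mixture giving weight 0 to the third value is $(1,0,0)$. If $N$ agents all depend on this variable, or on $N$ perfectly correlated copies of it, the square roots can differ by order $\sqrt N$.

## 4 Attitudes to Individual Risk

A *risk society* consists of independent binary variables with $\Pr(U_i=1)=p_i$, where agent $i$ suffers one unit of harm when $U_i=1$. HBKL evaluate it as $\sum_i v(p_i)$ for a function $v$. Say that $w$ *expresses* $v$ in this society if $Q_w(U_i=1)=v(p_i)$ for all $i$. Equivalently, the normalized harm of every group equals its HBKL value.

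Under $P_\gamma$, a risk $p$ receives the weight
$$\kappa_\gamma(p)=\frac{p^\gamma}{p^\gamma+(1-p)^\gamma},$$
with $\kappa_\infty$ defined as the limit. This family was proposed by Karmarkar [14].

**Theorem 5.** *Let $I\subseteq(0,1)$ be nonempty and let $v:I\to[0,1]$. The following are equivalent, where $w$ ranges over the functions satisfying A2 and may depend on the society.*

*(a) In every risk society with probabilities in $I$, some $w$ expresses $v$.*

*(b) For each $\varepsilon>0$, every sufficiently large risk society with probabilities in $I$ has a $w$ with $\frac1n\sum_i|Q_w(U_i=1)-v(p_i)|\le\varepsilon$.*

*(c) There is a probability measure $\lambda$ on $[0,\infty]$ with $v(p)=\int\kappa_\gamma(p)\,d\lambda(\gamma)$ for all $p\in I$.*

*Proof.* The last part of Theorem 1 shows that (c) implies (a), and (a) clearly implies (b).

Assume (b), and let $F\subseteq I$ be finite and nonempty. Consider the society with $m$ copies of each risk in $F$. Copies receive equal weights, so (b) gives weighting functions under which the weight of each $p\in F$ tends to $v(p)$ as $m\to\infty$. By Corollary 4, there are measures $\lambda_m$ with $\int\kappa_\gamma(p)\,d\lambda_m\to v(p)$ for all $p\in F$.

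The probability measures on $[0,\infty]$ form a weakly compact set, and $\gamma\mapsto\kappa_\gamma(p)$ is continuous on $[0,\infty]$. Hence the measures that represent $v$ on $F$ form a nonempty closed set. As $F$ varies, these sets have the finite intersection property. Any measure in their intersection satisfies (c). ∎

**Corollary 6.** *Suppose that $v$ satisfies the conditions of Theorem 5, and that $p<p'<1/2$ are in $I$. Let $r\in(0,1)$ be the number with $\kappa_r(p)=p'$. Then*
$$v(p')\le\kappa_r(v(p)).$$
*In particular, $v(p)\le p$ implies $v(p')\le p'$, and $v(p)=0$ implies $v(p')=0$.*

*Proof.* Let $\sigma(x)=1/(1+e^x)$, so that $\kappa_r(\sigma(x))=\sigma(rx)$. It follows that $\kappa_\gamma(p')=\kappa_r(\kappa_\gamma(p))$, and that
$$\kappa_r'(\sigma(x))=r\,\frac{\cosh^2(x/2)}{\cosh^2(rx/2)}.$$
For $x\ge0$, the right side increases with $x$, while $\sigma(x)$ decreases. So $\kappa_r$ is increasing and concave on $[0,1/2]$, an interval containing every $\kappa_\gamma(p)$. Now apply Jensen's inequality. ∎

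The restriction already matters at the scale of Example 1.

**Example 3.** Suppose that 5,000,000 people each face two risks, of probabilities $10^{-6}$ and $10^{-3}$, all independent. Suppose that $w$ does not overweight the first risk. By Corollary 4, the corresponding mixture gives that risk weight at most $8.3\cdot10^{-6}$. By Corollary 6, it gives the second risk weight at most $0.0029$. By Corollary 4 again, $w$ gives the second risk weight less than $0.0032$. For comparison, the two functions of Example 1, applied directly to $10^{-3}$, give about $0.008$ and $0.03$.

## 5 Weighted Harm When the Society Grows

We now keep $w$ fixed. If $w$ vanishes near 0, then in a large enough society of identical risks every context has weight 0, so even certain harm counts for nothing. We therefore assume in this section that $w(p)>0$ for $p>0$.

Let $v_n(p)$ be $Q_w(U_1=1)$ in the risk society with $n$ copies of the risk $p$. Say that $w$ *has exponent* $\gamma\in[0,\infty)$ if $\log w(p)/\log p\to\gamma$ as $p\to0$.

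**Theorem 7.** *Let $w$ be nondecreasing and positive on $(0,1]$.*

*(a) Suppose that $w$ has exponent $\gamma$, and fix $c>0$ and $\Delta$. Then*
$$\left|\sqrt{H_{Q_w}(\pi,G)}-\sqrt{H_{P_\gamma}(\pi,G)}\right|=o(\sqrt n),$$
*uniformly over all models, policies, and groups satisfying A1–A3 in which every value of every exogenous variable has probability at least $c$. In particular, $v_n(p)\to\kappa_\gamma(p)$ for every $p\in(0,1)$.*

*(b) If $v_n(p)$ has a positive limit for even one $p\in(0,1/2)$, then $w$ has an exponent.*

This explains Example 1. The Tversky–Kahneman function has exponent $0.69$. Prelec's function has exponent 0, so in the limit it treats every risk as the toss of a fair coin.

**Example 4.** Define $w$ on $(0,1)$ by $-\log w(e^{-t})=t(2+\sin\log t)$. The derivative of the right side lies in $(0,4)$. So $w$ is increasing, and $v_n(p)\ge\kappa_4(p)>0$ for $p<1/2$. Since $w$ has no exponent, $v_n(p)$ does not converge.

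Choose $h$ strictly between the lower and upper limits of $v_n(p)$. Compare the policy that exposes everyone to the risk with the policy that gives everyone the certain harm $h$. Which of the two is less harmful changes infinitely often as the population grows.

A fixed weighting function typically reduces to a power even for a risk that has no copies, such as an accident that would affect everyone. Call a finite distribution $q$ *nonlattice* if the numbers $\log(q(y)/q(y'))$ generate a dense subgroup of $\mathbb R$.

**Proposition 8.** *Let $w$ be as in Theorem 7, with exponent $\gamma$. Let $U_0,U_1,\dots,U_n$ be independent, where $U_0$ has a fixed finite distribution $\rho$ and the others have a fixed nonlattice distribution $q$. Then the marginal of $Q_w$ on $U_0$ tends to $\rho^{(\gamma)}$ as $n\to\infty$.*

The nonlattice condition is needed. Take $q=(2/3,1/3)$, $\rho=(3/5,2/5)$, and $w(p)=2^{\lfloor\log_2p\rfloor}$, which has exponent 1. The weighted odds on $U_0$ are always 1 or 2, and so do not tend to $3/2$.

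## 6 Comparison to Earlier Work

Other accounts of counterfactual harm and loss, such as [15, 20], are linear in probability. This is the case $\gamma=1$, where our question does not arise.

Decision theorists have long known that weighting the probabilities of separate states makes the result sensitive to how events are subdivided [7]. The closest result of this kind that we know is due to Rieger and Wang [21]. They discretize a continuous lottery ever more finely and show that, if $w(p)$ is asymptotic to a multiple of $p^\gamma$, then the normalized weights tend to the normalized $\gamma$th power of the density. In our setting the subdivision comes from other people's risks. Theorem 7 gives the exact condition for convergence to a positive weight, which is much weaker than theirs. Theorem 1 needs no condition on the behavior of $w$ near 0.

Mathematically, $-\log\Pr(\vec u)$ plays the role of an energy and $P_\gamma$ that of a Gibbs distribution. Theorem 1 is thus a form of the equivalence of ensembles. Csiszár [4] proves conditional limit theorems for identically distributed variables. Diaconis and Freedman [5] obtain finite mixture representations for exponential families, with smaller errors than ours under their regularity assumptions. Brandão and Cramer [3] give finite bounds for interacting systems, in terms of quantities such as the specific heat.

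The strategy of comparing two ensembles globally and then deducing that local statistics agree comes from this literature. Our contribution to it is a comparison that holds at every threshold and for arbitrary, unequal distributions, and that yields a sharp constant. This uniformity is what makes the result usable for one in a million risks.

Theorem 5 is reminiscent of the theorem of Lenard [16] and of Pusz and Woronowicz [19] that completely passive states are Gibbs states or ground states. That theorem corresponds to requiring $Q_w$ to be a product distribution. We make no such requirement, which is why mixtures appear.

## 7 Discussion and Conclusion

For independent, local risks, choosing a nondecreasing weighting function on the contexts of a large society amounts to choosing a distribution over exponents. This does not contradict BCH's resolution of Norcross's cycle, which uses different weightings for different scenarios. It does limit what one weighting function can do when several kinds of risk occur in the same model. A modeler who wants other attitudes could instead weight the distribution of each agent's own harm, as HBKL do in the binary case.

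Two questions remain open. First, the harms in our proof of Theorem 2 are much smaller than $n$, and we do not know whether the logarithm is needed when harm is proportional to $n$. Second, Example 2 rules out arbitrary dependence between risks, but it leaves room for a comparable uniform bound under weak dependence.

## Appendix: Proofs

### A.1 Theorem 1 and its consequences

The proof has two ingredients. The first compares a threshold weighting to a power weighting. The second turns that comparison into a bound on harm. A *threshold set* is a nonempty set of the form $B=\{\vec u:\Pr(\vec u)\ge\theta\}$. Let $Q_B$ be the uniform distribution on $B$.

**Lemma A.1.** *For every threshold set $B$, there is a $\gamma\in[0,\infty)$ such that $Q_B\le K P_\gamma$ pointwise.*

*Proof.* If $P_0(B)\ge1/2$, then $Q_B\le2P_0$ and we are done. Otherwise, note that $P_\gamma(B)$ is continuous in $\gamma$. It tends to 1 as $\gamma\to\infty$, because $B$ contains all the most probable contexts. So we can choose a finite $\gamma$ with $P_\gamma(B)=1/2$.

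Let $\mu=\min_{\vec u\in B}P_\gamma(\vec u)$. Every context outside $B$ has $P_\gamma$-probability at most $\mu$. Let $\partial_i$ be the set of contexts outside $B$ that differ from some member of $B$ only in coordinate $i$. Then $|\partial_i|\le(k-1)|B|$.

We use the standard device of changing one coordinate at a time, as in the method of canonical paths [12]. Draw $\vec u$ and $\vec u'$ independently from $P_\gamma$, and let
$$\vec z^{\,i}=(u'_1,\dots,u'_i,u_{i+1},\dots,u_n),\qquad 0\le i\le n.$$
Since $P_\gamma$ is a product distribution, each $\vec z^{\,i}$ has distribution $P_\gamma$. With probability $1/4$, we have $\vec z^{\,0}\in B$ and $\vec z^{\,n}\notin B$. In that case $\vec z^{\,i}\in\partial_i$ for the first $i$ with $\vec z^{\,i}\notin B$. Therefore
$$\tfrac14\le\sum_{i=1}^nP_\gamma(\partial_i)\le n(k-1)|B|\,\mu ,$$
which says that $1/|B|\le K\mu$. ∎

For the second lemma we use Finner's inequality [6]. It states that if $P$ is a product distribution, each $f_a\ge0$ depends only on the coordinates in $S_a$, and each coordinate lies in at most $\Delta$ of the sets $S_a$, then
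$$\mathbb E_P\prod_af_a\le\prod_a(\mathbb E_Pf_a^\Delta)^{1/\Delta}.$$
See [9] for related tail bounds.

**Lemma A.2.** *Assume A3. If $P$ is a product distribution and $Q$ is a distribution with $Q\le CP$ pointwise, then*
$$\left(\sqrt{H_Q(\pi,G)}-\sqrt{H_P(\pi,G)}\right)^2\le\Delta\log C.$$

*Proof.* Let $T=\sum_{a\in G}h_a^\pi$, $x=\mathbb E_QT$, and $y=\mathbb E_PT$. For real $\theta$ and $h\in[0,1]$, convexity gives $e^{\theta h}\le1+(e^\theta-1)h$. By the inequalities of Jensen and Finner,
$$e^{\theta x/\Delta}\le\mathbb E_Qe^{\theta T/\Delta}\le C\prod_{a\in G}\bigl(\mathbb E_Pe^{\theta h_a^\pi}\bigr)^{1/\Delta}\le Ce^{(e^\theta-1)y/\Delta}.$$
Thus $\theta x-(e^\theta-1)y\le\Delta\log C$ for all $\theta$.

If $x=0$, let $\theta\to-\infty$ to obtain the claim. If $x>0$, then $y>0$ too, since $Q\le CP$. Take $e^\theta=x/y$. Since $\log(x/y)\ge2(1-\sqrt{y/x})$, we get
$$\Delta\log C\ge x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2.\qquad∎$$

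*Proof of Theorem 1.* Let $p_1>\dots>p_r$ be the distinct probabilities of contexts, let $p_{r+1}=0$, and let $B_j=\{\vec u:\Pr(\vec u)\ge p_j\}$. Then
$$Q_w=\sum_j\lambda_jQ_{B_j},\qquad\text{where }\lambda_j=\frac{(w(p_j)-w(p_{j+1}))\,|B_j|}{Z_w}.$$
The $\lambda_j$ are nonnegative and sum to 1. Choose $\gamma_j$ for $B_j$ by Lemma A.1, and let $\lambda$ put mass $\lambda_j$ at $\gamma_j$. By Lemma A.2, for all $j$, $\pi$, and $G$,
$$\left(\sqrt{H_{Q_{B_j}}(\pi,G)}-\sqrt{H_{P_{\gamma_j}}(\pi,G)}\right)^2\le\Delta\log K.\tag{1}$$
The function $(x,y)\mapsto x+y-2\sqrt{xy}$ is convex, and $H_Q$ is linear in $Q$. Averaging (1) with the weights $\lambda_j$ therefore gives the bound.

For the converse, $P_\gamma(\vec u)$ is a nondecreasing function of $\Pr(\vec u)$ for each $\gamma\in[0,\infty]$, and hence so is $P_\lambda(\vec u)$. Let $w(p)=\max\{P_\lambda(\vec u):\Pr(\vec u)\le p\}$, where the empty maximum is 0. This function satisfies A2, and $Q_w=P_\lambda$. ∎

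*Proof of Corollary 3.* By (1) and the hypothesis, $\pi'$ causes more harm than $\pi$ under every $Q_{B_j}$. Average over $j$. ∎

*Calculations for Example 1.* Every context has probability at most $e^{-5}$. On this range, the Tversky–Kahneman function lies between $p^{0.69}/1.05$ and $p^{0.69}$, so $Q_w\le1.05\,P_{0.69}$. The harm under $P_{0.69}$ is between 362 and 363, and Lemma A.2 gives the stated interval.

Every context also has probability at least $10^{-30{,}000{,}000}$, so its Prelec weight lies in $[e^{-125{,}000},1]$. Hence $Q_w\le e^{125{,}000}P_0$. By Lemma A.2, the harm is at least $(\sqrt{2{,}500{,}000}-\sqrt{125{,}000})^2>1{,}500{,}000$.

### A.2 Theorem 2

The idea is that a threshold can separate two groups whose risks are almost equal, while no power can. It suffices to treat $\Delta=1$, since replacing each agent by $\Delta$ copies multiplies all harms by $\Delta$.

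Let $L=\log n$, $m=\lfloor n/L\rfloor$, $J=\lfloor(1-\varepsilon)L^2\rfloor$, and $G=\{1,\dots,m\}$. Recall that $\sigma(x)=1/(1+e^x)$. Take the risk society with $p_i=\sigma(1+n^{-2})$ for $i\in G$ and $p_i=\sigma(1)$ otherwise.

A context with $j$ ones, $j_G$ of them in $G$, has probability proportional to $\exp(-j-j_G/n^2)$. Thus
$$B=\{j<J\}\cup\{j=J,\ j_G=0\}$$
is a threshold set. Choose $w$ with $Q_w=Q_B$.

The second part of $B$ has size
$$\binom{n-m}{J}=\binom nJ\prod_{i=0}^{J-1}\Bigl(1-\frac m{n-i}\Bigr)=\binom nJn^{-(1-\varepsilon)+o(1)}.$$
The first part has size at most $J\binom n{J-1}=\binom nJn^{-1+o(1)}$. So $Q_w(j<J)\le n^{-\varepsilon+o(1)}$, and
$$H_{Q_w}(\pi,A)=J-o(1),\qquad H_{Q_w}(\pi,G)=o(1).$$

For finite $\gamma$ we have
$$0\le\sigma(\gamma)-\sigma(\gamma(1+n^{-2}))\le\gamma e^{-\gamma}n^{-2}\le n^{-2},$$
and for $\gamma=\infty$ both risks have weight 0. Hence, for every $\lambda$,
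$$H_{P_\lambda}(\pi,G)\ge\frac mnH_{P_\lambda}(\pi,A)-\frac1n.$$

If the square roots for the group $A$ differ by at least $\sqrt L$, we are done. Otherwise $H_{P_\lambda}(\pi,A)\ge(1-o(1))J$, so $H_{P_\lambda}(\pi,G)\ge(1-\varepsilon-o(1))L$. The error terms do not depend on $\lambda$. Since $\sqrt{1-\varepsilon}>1-\varepsilon$, the square roots for $G$ then differ by at least $(1-\varepsilon)\sqrt L$ for large $n$. ∎

### A.3 Theorem 7 and Proposition 8

*Proof of Theorem 7(a).* For each $\varepsilon>0$, there is a constant $C_\varepsilon$ such that
$$|\log w(p)-\gamma\log p|\le\varepsilon\log(1/p)+C_\varepsilon\quad\text{for all }p\in(0,1].$$
Every context has probability at least $c^n$, so
$$Q_w\le\exp\bigl(2\varepsilon n\log(1/c)+2C_\varepsilon\bigr)P_\gamma .$$
Apply Lemma A.2, and note that $\varepsilon$ is arbitrary. ∎

*Proof of Theorem 7(b).* Suppose that $v_n(p)\to v>0$. Changing $U_1$ from 1 to 0 increases the probability of a context, so $v\le1/2$. Let
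$$s=\log\frac{1-p}p,\qquad b=-\log(1-p),\qquad\varphi(t)=-\log w(e^{-t}).$$
Then $s,b>0$, and $\varphi$ is finite and nondecreasing. Under $Q_w$, the number $J_n$ of ones has distribution
$$R_n(j)\propto\binom nje^{-\varphi(bn+sj)},$$
and $\mathbb EJ_n/n\to v$. We must show that $\varphi(t)/t$ has a finite limit. For a fixed small $\delta>0$, write $n'=\lceil(1+\delta)n\rceil$.

*Step 1: $J_n/n\to v$ in probability.* Let $g=\lfloor b(n'-n)/s\rfloor$. Suppose that $0\le j\le n$, that $0\le j'\le n'$, and that $d=j-j'-g\ge\delta n$. We compare the pair $(j,j')$ with the pair $(j-d,\ j'+d-1)$, whose entries lie between $j'$ and $j$. By the choice of $g$,
$$bn+s(j-d)\le bn'+sj',\qquad bn'+s(j'+d-1)\le bn+sj.$$
So passing to the second pair does not decrease the product of the two factors $e^{-\varphi}$. For the binomial coefficients,
$$\frac{\binom{n'}{j'+d-1}}{\binom{n'}{j'}}=\prod_{i=1}^{d-1}\frac{n'-j'-i+1}{j'+i},\qquad
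\frac{\binom nj}{\binom n{j-d}}=\prod_{i=1}^{d}\frac{n-j'-g-i+1}{j'+g+i}.$$
For $i<d$, the $i$th factor of the first product is at least $1+\delta$ times that of the second. The last factor of the second product is at most $n$. Hence
$$R_n(j)R_{n'}(j')\le n(1+\delta)^{1-d}R_n(j-d)R_{n'}(j'+d-1)\le n(1+\delta)^{1-\delta n}.$$

There are $O(n^2)$ such pairs. So if $J_n$ and $J_{n'}$ are drawn independently, the probability that $J_n\ge J_{n'}+g+\delta n$ tends to 0. By Markov's inequality, $J_{n'}\le(1+\delta)\mathbb EJ_{n'}$ with probability at least $\delta/(1+\delta)$. By independence, the probability that
$$J_n\ge(1+\delta)\mathbb EJ_{n'}+g+\delta n$$
also tends to 0.

The right side, divided by $n$, tends to $(1+\delta)^2v+\delta(b/s+1)$. Since $\delta$ is arbitrary and $J_n/n\le1$, the expected positive part of $J_n/n-v$ tends to 0. The mean of $J_n/n-v$ tends to 0 as well, so $\mathbb E|J_n/n-v|\to0$.

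*Step 2: the slope of $\varphi$.* By Step 1, we can choose $j_n$ with $j_n/n\to v$ and $R_n(j_n)\ge1/(2n+2)$ for large $n$. Let $t_n=bn+sj_n$, so that $t_n/n\to\tau=b+sv$. Let $\eta(x)=-x\log x-(1-x)\log(1-x)$, and set $\gamma=\eta'(v)/s\ge0$.

For $x\in[0,1]$, we have $R_n(\lfloor nx\rfloor)\le1\le(2n+2)R_n(j_n)$. Taking logarithms, and using Stirling's formula and the monotonicity of $\varphi$, we get
$$\varphi(bn+snx)-\varphi(t_n)\ge n(\eta(x)-\eta(v))-o(n),\tag{2}$$
uniformly in $x$.

Apply (2) twice. First use size $n$ and choose $x$ so that the argument of $\varphi$ is $t_{n'}$; then $x\to v+\delta\tau/s$. Next use size $n'$ and choose $x$ so that the argument is $t_n$; then $x\to v-\delta\tau/(s(1+\delta))$. For small $\delta$, both limits lie in $(0,1)$. Expanding $\eta$ about $v$, the two inequalities give
$$|\varphi(t_{n'})-\varphi(t_n)-\gamma\tau\delta n|\le C\delta^2n+o(n),$$
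where $C$ does not depend on $\delta$. Since $t_{n'}-t_n=\tau\delta n+o(n)$, there is a $C'$, also independent of $\delta$, such that for all large $n$,
$$|\varphi(t_{n'})-\varphi(t_n)-\gamma(t_{n'}-t_n)|\le C'\delta\,(t_{n'}-t_n).$$

Sum this along a sequence $n,n',n'',\dots$. Along it, every limit point of $\varphi(t_n)/t_n$ is within $C'\delta$ of $\gamma$. The ratio of consecutive values of $t_n$ tends to $1+\delta$, and $\varphi$ is nondecreasing. So, as $t\to\infty$, the lower and upper limits of $\varphi(t)/t$ lie between $(\gamma-C'\delta)/(1+\delta)$ and $(\gamma+C'\delta)(1+\delta)$. Letting $\delta\to0$ shows that $w$ has exponent $\gamma$. ∎

*Proof of Proposition 8.* Fix a value $y$ of $U_0$ and a string $\vec x$ of $r$ values of $q$, and let $q(\vec x)$ be the probability of the string. Write $Q_w(\vec x\mid y)$ for the weighted probability that $(U_1,\dots,U_r)=\vec x$ given $U_0=y$.

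Given $U_0=y$, the other variables are weighted by $p\mapsto w(\rho(y)p)$, which also has exponent $\gamma$. Form $\lfloor n/r\rfloor$ disjoint blocks of $r$ variables, and apply Theorem 7(a) to the indicators that the blocks equal $\vec x$. By symmetry, $Q_w(\vec x\mid y)\to\prod_iq^{(\gamma)}(x_i)>0$.

Now let $\vec x$ and $\vec x'$ have the same length, and suppose that $\rho(y)q(\vec x)\ge\rho(y')q(\vec x')$. Since $w$ is nondecreasing, summing over the remaining variables gives $Q_w(y,\vec x)\ge Q_w(y',\vec x')$. Therefore
$$\liminf_{n\to\infty}\frac{Q_w(y)}{Q_w(y')}\ge\lim_{n\to\infty}\frac{Q_w(\vec x'\mid y')}{Q_w(\vec x\mid y)}=\Bigl(\frac{q(\vec x')}{q(\vec x)}\Bigr)^\gamma.$$
As $q$ is nonlattice, $q(\vec x')/q(\vec x)$ can be chosen to approach $\rho(y)/\rho(y')$ from below. So the lower limit is at least $(\rho(y)/\rho(y'))^\gamma$. Exchanging $y$ and $y'$ gives the matching upper limit. ∎
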